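# A short proof of the guaranteed step and residual bounds for line searches based on projected curvature

Claude

*Autonomous unpublished manuscript*

## Abstract

The maximum projected curvature step of Al Khoury and Chavent rests on a comparison theorem. Consider a path of class $W^{2,\infty}$, parameterized by arc length, along which the residual initially decreases and whose radius of projected curvature is at least $R$. It reaches its first stationary point no earlier than a certain circle of radius $R$ does, and at the circle's stationary arc length its residual is no larger than the circle's. We prove this theorem by differentiating one auxiliary function. The same computation gives the local version of the theorem and the linear decrease condition. Convergence then follows by the classical argument, when the Jacobians are bounded and both the radii used and the cosines of the descent angles stay away from zero.

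**Key Words:** Nonlinear least-squares, Line search, Projected curvature, Comparison theorem, Convergence.

## Nomenclature

| Symbol | Meaning |
|---|---|
| $F,\ J,\ f=\frac12\Vert F\Vert^2$ | residual map, its Jacobian, objective function |
| $y,\ \alpha$ | descent direction, step-size |
| $p,\ v,\ a$ | path in the data space, its velocity, its acceleration |
| $\nu,\ \bar\nu$ | arc length, first stationary point |
| $r,\ \bar r$ | norm of the residual, its value at $\bar\nu$ |
| $s,\ h$ | linearized displacement and residual ($\nu_L$ and $r_L$ in [1]) |
| $\rho,\ \rho_{pr}$ | radii of curvature and of projected curvature |
| $\kappa$ | signed projected curvature |
| $\bar\nu_M,\ \bar r_M$ | guaranteed displacement and residual |

## 1 Introduction

Let $F:\mathbb R^n\to\mathbb R^q$ be continuously differentiable, and consider the minimization of

$$f(x)=\tfrac12\|F(x)\|^2 .$$

A descent algorithm chooses a curve leaving the current point, and $F$ maps this curve to a path in $\mathbb R^q$. The line search must decide how far to go along that path.

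Chavent [2] proposed to base this decision on the curvature of the path, which gives the maximum curvature step (**MCS**). Al Khoury and Chavent [1] observed that only the projection of the curvature on the plane of the residual and the velocity matters, which gives the maximum projected curvature step (**MPCS**). Their main result, Theorem 2.1 of [1], bounds the first stationary point from below and the residual at the step from above. It is stated there without proof, with a reference to [2] and the indication that it comes from a study of the linearized residual.

We give a complete proof from one inequality: *at each arc length up to the step, the squared residual decreases at least as fast on the path as on the worst circle.* The sign of this inequality gives the bound on the stationary point. Its integral gives the bound on the residual and the linear decrease condition. The only background needed is that a locally Lipschitz function is differentiable almost everywhere and is the integral of its derivative.

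The bounds themselves and the method of following the linearized displacement and residual belong to [1, 2]. Our contribution is the use of the function (7) below, whose sine and cosine weights are those of Sturm's classical comparison argument. Related ideas appear in Cauchy's arm lemma and Schur's theorem (see [3, §5]), and monotone trigonometric combinations serve to compare distance functions in [4]. None of these results is invoked. We have not been able to consult the text of [2], so the comparison of methods in Remark 2.3 relies on the indications given in [1].

Section 2 contains the theorem and its application to a descent curve. Section 3 deduces convergence, and Section 4 shows that the two main bounds are attained.

## 2 Curvature steps

### 2.1 Paths of bounded projected curvature

Let $p:\mathbb R^+\to\mathbb R^q$ be locally of class $W^{2,\infty}$ and parameterized by its arc length $\nu$. With $v=p'$ and $a=p''$, we have $\|v\|=1$ and, almost everywhere, $\langle a,v\rangle=0$. Set

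$$r=\|p\|,\qquad s=-\langle p,v\rangle,\qquad h=\|p+sv\| .$$

These functions are locally Lipschitz, and

$$r^2=s^2+h^2,\qquad (r^2)'=-2s. \tag{1}$$

A subscript $0$ denotes the value at $\nu=0$. We assume that $v_0$ is a descent direction, that is, $s_0>0$. The first stationary point $\bar\nu\in\,]0,\infty]$ is the first zero of $s$. Thus $s>0$ and $r$ decreases on $[0,\bar\nu[$. We write $\bar r=r(\bar\nu)$, understood as a limit if $\bar\nu=\infty$.

The radius of curvature is given by $1/\rho=\|a\|$. Where $h>0$, put

$$n=\frac{p+sv}{h},\qquad \kappa=\langle a,n\rangle,\qquad \frac1{\rho_{pr}}=|\kappa| .$$

Where $h=0$, the convention of [1] is $\rho_{pr}=\rho$, and we put $\kappa=0$. Since $p+sv$ is either $hn$ or zero, we have almost everywhere

$$\langle p,a\rangle=\kappa h,\qquad \kappa\le \frac1{\rho_{pr}}\le\frac1\rho . \tag{2}$$

For $0<R<\infty$, define $D>R$ and $\theta\in\,]0,\pi/2[$ by

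$$D\cos\theta=R+h_0,\qquad D\sin\theta=s_0 .$$

The guaranteed displacement and residual are

$$\bar\nu_M=R\theta=R\arctan\frac{s_0}{R+h_0},\qquad \bar r_M=D-R=\big((R+h_0)^2+s_0^2\big)^{1/2}-R .$$

For $R=\infty$ they take their limiting values $\bar\nu_M=s_0$ and $\bar r_M=h_0$.

**Theorem 2.1** *Let $R\in\,]0,\infty]$, and suppose that*

$$\kappa\le 1/R\quad\text{almost everywhere on } [0,\min(\bar\nu,\bar\nu_M)]. \tag{3}$$

*Then*

$$\bar\nu\ge\bar\nu_M,\qquad \bar r\le r(\bar\nu_M)\le\bar r_M, \tag{4}$$

*and*

$$r(\bar\nu_M)^2\le r_0^2-s_0\bar\nu_M . \tag{5}$$

By (2), hypothesis (3) holds if $\rho_{pr}\ge R$ on $[0,\bar\nu]$, which is the hypothesis of [1, Theorem 2.1]. It also holds if $\rho_{pr}\ge R$ on $[0,\bar\nu_M]$, which is that of [1, Proposition 2.2]. The same is true with $\rho$ in place of $\rho_{pr}$.

**Proof.** Almost everywhere,

$$s'=-1-\kappa h,\qquad h'=\kappa s . \tag{6}$$

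The first equation is $s'=-\|v\|^2-\langle p,a\rangle$. For the second, (1) gives $hh'=-s-ss'=\kappa hs$, which settles the points where $h>0$. At an interior zero, $h$ has a minimum, so $h'=0=\kappa s$ if the derivative exists.

Let $R$ be finite. Fix $t\in[0,\min(\bar\nu,\bar\nu_M)]$, and for $\nu\in[0,t]$ put

$$\varphi(\nu)=s(\nu)\cos\gamma-\big(R+h(\nu)\big)\sin\gamma,\qquad \gamma=\frac{t-\nu}{R}\in[0,\theta]. \tag{7}$$

By (6), almost everywhere,

$$\varphi'=\Big(s'+1+\frac hR\Big)\cos\gamma+\Big(\frac sR-h'\Big)\sin\gamma=\Big(\frac1R-\kappa\Big)\big(h\cos\gamma+s\sin\gamma\big)\ge0 .$$

As $\varphi$ is Lipschitz, $\varphi(t)\ge\varphi(0)$, that is,

$$s(t)\ge D\sin(\theta-t/R). \tag{8}$$

If $\bar\nu<\bar\nu_M$, then (8) at $t=\bar\nu$ gives $s(\bar\nu)>0$, which is absurd. Hence $\bar\nu\ge\bar\nu_M$, and so $\bar r\le r(\bar\nu_M)$. We may now integrate (8) over $[0,\bar\nu_M]$. Using (1) and $D^2=r_0^2+2Rh_0+R^2$, we get

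$$r(\bar\nu_M)^2\le r_0^2-2RD(1-\cos\theta)=r_0^2-2R(D-R-h_0)=(D-R)^2 .$$

This proves (4). The right side of (8) is concave on $[0,\bar\nu_M]$, with end values $s_0$ and $0$. Its integral is therefore at least $s_0\bar\nu_M/2$, which proves (5).

If $R=\infty$, then (3) and (6) give $s(t)\ge s_0-t$ in place of (8). As before, $\bar\nu\ge s_0$ and $\bar r^{\,2}\le r(s_0)^2\le r_0^2-s_0^2=h_0^2$. ∎

**Remark 2.2** Follow $p$ up to $\nu$, then continue on the tangent circle of radius $R$ that turns toward $n$, away from the origin. The value of $s$ at arc length $t$ on this composite path is $\varphi(\nu)$. The monotonicity of $\varphi$ says that switching later to the worst circle can only help.

**Remark 2.3** The formulas for $\bar r_M$ and $\bar\nu_M$ suggest studying the modulus and the argument of $(R+h)+is$ separately. We regard this route as belonging to [1, 2]. Two computations show that the modulus does not increase and that the argument decreases at a rate of at most $1/R$. This yields $\bar\nu\ge\bar\nu_M$ and $\bar r\le\bar r_M$. However, the two estimates act in opposite directions on $s$, which is the modulus times the sine of the argument. A further comparison is then needed to bound $r(\bar\nu_M)$, the residual at the point where the algorithm actually goes. The function (7) replaces both computations and this further comparison.

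### 2.2 The image of a descent curve

Let $g$ be a $C^1$ curve with $g(0)=x$ and $g'(0)=y$, where $\langle\nabla f(x),y\rangle<0$. Set

$$\tilde p=F\circ g,\qquad \nu(\alpha)=\int_0^\alpha\|\tilde p'(\tau)\|\,d\tau .$$

As in [1], we assume that the reparameterization $p$ of $\tilde p$ by arc length is a path of the kind considered in Section 2.1. With $J=J(x)$,

$$\langle\nabla f(x),y\rangle=\langle F(x),Jy\rangle=-s_0\|Jy\| . \tag{9}$$

The curvature step $\alpha_M$ is defined by $\nu(\alpha_M)=\bar\nu_M$. It is the **MPCS** when $R$ is a lower bound for $\rho_{pr}$ on $[0,\bar\nu_M]$, and the **MCS** when $R$ is a lower bound for $\rho$ there. We recover Theorem 2.4 of [1].

**Theorem 2.4** *If $R$ satisfies (3), in particular for either of these two steps, then $\nu(\alpha_M)\le\bar\nu$ and*

$$f(g(\alpha_M))\le f(x)+\alpha_M\,\omega(\alpha_M)\,\langle\nabla f(x),y\rangle,\qquad \omega(\alpha)=\frac{\nu(\alpha)}{2\alpha\|Jy\|}.$$

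*Moreover, $\omega(\alpha)\to\frac12$ as $\alpha\to0$.*

**Proof.** The first assertion is in (4). By (9), the last term of the displayed inequality equals $-s_0\bar\nu_M/2$, so the inequality is (5). The limit follows from $\nu'(0)=\|Jy\|$. ∎

## 3 Convergence of the curvature algorithms

This section follows the classical argument of Zoutendijk (see [5, §3.2]) and recovers Proposition 3.3 and Theorem 3.4 of [1].

At an iterate $x_k$ with $\nabla f_k\ne0$, choose a descent direction $y_k$, a descent curve $g_k$ and a radius $R_k$, and set $x_{k+1}=g_k(\alpha_k)$. We consider two rules for the step-size.

- **Exact step.** The radius $R_k$ satisfies (3) and $\alpha_k=\alpha_M$. For this rule we put $\omega=\frac12$.
- **Linearized step**, as in Algorithm 3.1 of [1]. Here $\alpha_k=\bar\nu_M/\|J_ky_k\|$, and $R_k$ is a radius for which the Armijo test $f(x_{k+1})\le f(x_k)+\omega\alpha_k\langle\nabla f_k,y_k\rangle$ is passed, with $\omega\in\,]0,1[$ fixed.

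Let $\delta_k$ be the angle between $y_k$ and $-\nabla f_k$.

**Proposition 3.1** *If $\|J_k\|\le M$ and $R_k\ge R_{\min}>0$ for all $k$, then under either rule*

$$f(x_{k+1})\le f(x_k)-C\|\nabla f_k\|^2\cos^2\delta_k,\qquad C=\frac{\omega}{M^2}\,\frac{R_{\min}}{R_{\min}+\|F(x_0)\|}.$$

**Proof.** Apply the notation of Section 2 to the $k$-th path. By (5) for the exact step, and by (9) for the linearized step, $f$ decreases by at least $\omega s_0\bar\nu_M$. In particular $r_0\le\|F(x_0)\|$ at every iteration. Since $\theta\ge\sin\theta=s_0/D$ and $D\le R_k+r_0$,

$$\bar\nu_M\ge s_0\,\frac{R_{\min}}{R_{\min}+\|F(x_0)\|}.$$

This also holds when $R_k=\infty$. Finally, (9) gives $s_0\ge\|\nabla f_k\|\cos\delta_k/M$. ∎

For the exact step, the factor $\pi/8$ of [1] is thus replaced by $1/2$.

**Theorem 3.2** *Under the hypotheses of Proposition 3.1, if $\cos\delta_k\ge B>0$ for all $k$, then $\nabla f_k\to0$. Such a bound holds for the following directions, where $\beta>0$:*

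1. *steepest descent, with $B=1$;*
2. *Gauss-Newton, if $\|J_kz\|\ge\beta\|z\|$ for all $z$ and $k$, with $B=(\beta/M)^2$;*
3. *Newton or Quasi-Newton, if the symmetric matrices used have their eigenvalues in $[\beta,M']$, with $B=\beta/M'$;*
4. *Levenberg-Marquardt, for any chosen $B\in\,]0,1[$, if the damping factor is $\lambda_k=\frac{B}{1-B}\|J_k^tJ_k\|$.*

**Proof.** Summing the inequality of Proposition 3.1 gives $CB^2\sum_k\|\nabla f_k\|^2\le f(x_0)$, so $\nabla f_k\to0$.

Each listed direction solves $Ay_k=-\nabla f_k$ for a symmetric positive definite matrix $A$. Hence

$$\cos\delta_k=\frac{\langle Ay_k,y_k\rangle}{\|Ay_k\|\,\|y_k\|}\ge\frac{\lambda_{\min}(A)}{\lambda_{\max}(A)} .$$

This gives cases 1–3. In case 4, $A=J_k^tJ_k+\lambda_kI$, and the ratio is at least $\lambda_k/(\lambda_k+\|J_k^tJ_k\|)=B$. ∎

## 4 An extremal example

Let $q\ge2$ and $R<\infty$. Write $p_0=-s_0v_0+h_0n_0$, where $n_0$ is a unit vector orthogonal to $v_0$, and take the circle

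$$p(\nu)=p_0+R\sin(\nu/R)\,v_0+R\big(1-\cos(\nu/R)\big)\,n_0 .$$

It has $\rho_{pr}\ge\rho=R$, and

$$s(\nu)=s_0\cos(\nu/R)-(R+h_0)\sin(\nu/R)=D\sin(\theta-\nu/R).$$

So (8) is an equality, and $\bar\nu=\bar\nu_M$, $\bar r=\bar r_M$. For $R=\infty$, the straight line $p_0+\nu v_0$ plays the same role. The bounds (4) therefore cannot be improved for any initial data.

## Conclusion

The two guarantees of the maximum projected curvature step, their local version and the linear decrease condition all follow from inequality (8), which costs one differentiation. The proof covers paths of class $W^{2,\infty}$, points where the linearized residual vanishes, and the case $R=\infty$. It uses only a one-sided bound on the projected curvature: turning toward the origin needs no control.
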